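\documentclass[11pt]{article}
\usepackage{times,amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{titlesec}
\titleformat{\section}{\large\bfseries}{\thesection.}{.5em}{}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\oF}{\overline{F}}

\begin{document}

\title{\textbf{\Large The Bomber Problem's Spend-It-All Boundary\\ Without Poisson Arrivals}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} In the Bomber Problem with continuous ammunition, an aircraft that fires $y$ units at an enemy survives the encounter with probability $1-(1-u)e^{-y}$. Under Poisson arrivals it should fire its whole stock exactly when the stock is at most an explicit boundary. We write this boundary in terms of the law of the number of enemies still to come, and ask whether it remains correct for other arrival processes. Assuming that a further enemy is possible but not certain, we prove that it is correct for every renewal process if and only if $u\ge u_*$. The constant $u_*$ is defined by an inequality in one variable and satisfies $1/10<u_*\le 1/8$; numerically $u_*\approx 0.103$. For arbitrary arrival processes the critical value is $1/2$. The boundary is correct for every $u$ under renewal arrivals with increasing failure rate, and under Poisson arrivals with an unknown, gamma distributed intensity. Whenever it is incorrect, the optimal allocation jumps downward as the stock increases.}

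\section{INTRODUCTION}

In the Bomber Problem of \citet{Klinger68}, an aircraft with a stock $x$ of ammunition and $t$ time units left to fly must decide how much to fire at each enemy it meets. If it fires $y$, it survives that encounter with probability
\begin{equation}\label{a}
a(y)=1-ve^{-y},\qquad v=1-u,
\end{equation}
where $0\le u<1$ is its chance of surviving an encounter unarmed. The aim is to survive the whole flight, and $K$ denotes the optimal amount to fire at an enemy who is present now. Ammunition is continuous throughout this paper. For Poisson arrivals of rate 1, \citet{Bartroff10}, completing the work of \citet{BGS10}, proved that $K=x$ if and only if
\begin{equation}\label{fu}
x\le f_u(t)=\log\left(1+\frac{u}{e^{tu}-1}\right),
\end{equation}
with the limiting value used at $u=0$. He also proved that $K=(x+f_u(t))/2$ for $f_u(t)<x\le 2f_u(t)$.

The boundary (\ref{fu}) can be written without mentioning the Poisson process. Let $N$ be the number of enemies after the present one, let $p_n=\Pr(N=n)$, and put
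\begin{equation}\label{f}
B=\sum_{n\ge1}p_nu^{n-1},\qquad f=\log(1+p_0/B),
\end{equation}
where $0^0=1$, and $f=\infty$ if $B=0$. \emph{We assume throughout that $N$ is finite and $0<p_0<1$.} In the Poisson case $f=f_u(t)$. In general, $f$ is the stock at which the last bit of ammunition is worth as much now as it would be at the next encounter. We call $f$ \emph{exact} for a given arrival process if, for all $x>0$,
\begin{equation}\label{rule}
K=x\quad\mbox{if and only if}\quad x\le f.
\end{equation}
Exactness is not automatic, since a Bomber who gains nothing by holding back a little might gain by holding back a lot. For which arrival processes, then, does the spend-it-all theorem remain true?

The answer depends sharply on $u$. Let $u_*$ be the infimum of those $u\in(0,1/2]$ for which
\begin{equation}\label{U}
\{1-v(e^z-1)\}\sqrt{\frac{u(e^{vz/u}-1)}{v(e^z-1)}}\le 1+2\sqrt{v(1+v)}\,\sinh(z/2)
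\end{equation}
holds for all $z>0$. Our main result, Theorem~\ref{thm:ren}, is that $f$ is exact for every renewal process if and only if $u\ge u_*$. We prove that $1/10<u_*\le1/8$; the value $u_*\approx0.103$ comes from evaluating (\ref{U}) numerically and is not used below. For arbitrary arrival processes, Theorem~\ref{thm:upper} shows that Bartroff's formula for $K$ is an upper bound at every stock, and Theorem~\ref{thm:all} finds the pairs $(u,x)$ at which (\ref{rule}) always holds. There the critical value of $u$ is $1/2$. Theorem~\ref{thm:ifr} gives classes of processes for which $f$ is exact for every $u$, and extends both cases of Bartroff's formula for $K$ to renewal arrivals with increasing failure rate.

The closest earlier argument is that of \citet[Theorem~2.1]{BGS10}, who settled the Poisson case when $u=0$, when $u\ge1/2$, and when $0<u<1/2$ and $t\ge u^{-1}\log(2v)$. We borrow their comparisons with a Bomber who is told $N$ and with one who fires everything at the next enemy. In the last two cases their proof makes no essential use of the Poisson law, so the ``if'' part of Theorem~\ref{thm:all} for unbounded $N$ is essentially theirs. The ``only if'' part shows that, for $u>0$, they reached the limit of arguments valid for all processes. \citet{Krieger13} allow a general law for the number of enemies, with discrete ammunition and strategies fixed in advance. We know of no earlier determination of the spend-it-all region for general renewal arrivals.

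The best-known conjecture about the Bomber Problem is that $K$ is nondecreasing in $x$; see \citet{Simons90} and \citet{BGRS10}, and see \citet{Weber13} for counterexamples in related models. Corollary~\ref{cor:jump} shows that this property fails whenever $f$ is not exact. This does not settle the conjecture for Poisson arrivals.

\section{Results}

An \emph{arrival process} consists of $N$ together with increasing $\sigma$-fields $\mathcal F_1,\mathcal F_2,\ldots$, where $\mathcal F_i$ describes what the Bomber knows at the $i$th further encounter. A strategy with stock $z$ is a sequence of $\mathcal F_i$-measurable amounts $y_i\ge0$ with $\sum y_i\le z$. Let
$$P(z)=\sup\E\prod_{i=1}^Na(y_i),\qquad V(z)=P(z)/P(0),$$
the supremum being over these strategies, so that $P(0)=p_0+uB$. Rescaling strategies shows that $P$ is Lipschitz. We let $K(x)$ be the largest maximizer of $a(y)P(x-y)$ over $0\le y\le x$. Write
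$$\omega=\omega(z)=e^z-1,\qquad \phi(x)=\frac{a'(x)}{a(x)}=\frac{v}{e^x-v},\qquad b=\frac{vB}{P(0)},\qquad \psi_\lambda(z)=\int_0^ze^{\lambda r}dr.$$
The function $\phi$ is decreasing, $\phi(f)=b$, and $a(x-z)=a(x)(1-\phi(x)\omega)$. Hence, for $x>0$,
\begin{align}
x\le f&\iff \phi(x)\ge b,\label{xf}\\
K(x)=x&\iff V(z)(1-\phi(x)\omega)\le1\ \mbox{ for all }0\le z\le x.\label{crit}
\end{align}

We record two bounds. Since $a$ is increasing and log-concave,
\begin{equation}\label{split}
\prod_{i=1}^na(y_i)\le a(z/n)^n\le(u+vz/n)^n\quad\mbox{if}\quad\sum_{i=1}^ny_i\le z.
\end{equation}
Expanding the last power gives the first bound,
\begin{equation}\label{series}
P(z)\le\sum_{k\ge0}B_k\frac{(vz)^k}{k!},\qquad\mbox{where}\quad B_k=\sum_{n\ge k}p_nu^{n-k}\le1.
\end{equation}
Here $B_0=P(0)$ and $B_1=B$. The second bound is
\begin{equation}\label{coth}
(1+\beta\psi_\lambda(z))(1-\beta\omega)\le1\quad\mbox{if}\quad z\ge0,\ \beta\ge0,\ \lambda\le1+2\beta.
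\end{equation}
To check it we may assume that $z>0$, $\beta\omega<1$ and $\lambda=1+2\beta$. It then follows from
$$\frac1\omega-\frac1{\psi_\lambda(z)}=\beta+\frac{\coth(z/2)-\lambda\coth(\lambda z/2)}2\le\beta,$$
which holds because $r\coth r$ is increasing for $r>0$.

When $u>0$ we put $c=v/u$, so that $b=c(1-p_0/P(0))$, and define $g_n$ by
\begin{equation}\label{g}
a(z/n)^n=u^n(1+cg_n(z)).
\end{equation}
Then $g_n(z)\to\psi_c(z)$ as $n\to\infty$.

\begin{theorem}\label{thm:upper}
For every arrival process and all $0\le u<1$, $x>0$, we have $K(x)\le\min\{x,(x+f)/2\}$. In particular, $K(x)<x$ when $x>f$.
\end{theorem}

\noindent\textit{Proof.} We may assume that $x>f$, so that $B>0$. For $z>0$ write $P(z)=p_0+a(z)G(z)$. Firing everything at the next enemy shows that $G\ge B$. If $y_1\le z$, then $a(y_1+h)a(z)\ge a(y_1)a(z+h)$ by log-concavity, so adding extra stock $h$ to $y_1$ shows that $G$ is nondecreasing. Thus, with $L(z)=p_0+Ba(z)$, the ratio
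$$\frac{P(z)}{L(z)}=1+(G(z)-B)\frac{a(z)}{p_0+Ba(z)}$$
is nondecreasing. As in \citet[Lemma~2.1]{BGS10},
\begin{equation}\label{uni}
\frac{d}{dz}\,a(x-z)L(z)=vBe^{-z}\left(1-e^{2z-x+f}\right).
\end{equation}
Therefore $a(x-z)P(z)$ is strictly increasing for $0\le z\le(x-f)/2$.\qed

\bigskip

Thus only the implication from $x\le f$ to $K(x)=x$ is in question. In the next theorem $1/\infty=0$.

\begin{theorem}\label{thm:all}
Let $0\le u<1$, $x>0$ and $n\in\{1,2,\ldots,\infty\}$. Then (\ref{rule}) holds at $x$ for every arrival process with $N\le n$ if and only if
\begin{equation}\label{cond}
(1-2u-1/n)e^x\le(1-u)(1-1/n).
\end{equation}
In particular, $f$ is exact for every arrival process if and only if $u\ge1/2$. If $0<u<1/2$, exactness fails for some Poisson process whose unknown intensity takes two positive values.
\end{theorem}

\noindent\textit{Proof.} If $u=0$, then (\ref{cond}) says that $n=1$. For $n=1$ we have $P=L$ and (\ref{uni}) gives (\ref{rule}). For $n\ge2$ take $N\in\{0,2\}$. Then $f=\infty$, but dividing $x$ into three equal parts beats spending it all when $p_0$ is small.

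Let $u>0$ and $\lambda_j=c-(1+c)/j$. Condition (\ref{cond}) is a rearrangement of $\lambda_n\le1+2\phi(x)$. Since $a(y)\le ue^{cy}$,
$$g_j'(z)=(a(z/j)/u)^{j-1}e^{-z/j}\le e^{\lambda_jz},\qquad\mbox{and}\qquad g_j''(0)=\lambda_j.$$
If $N\le n$ and $x\le f$, then (\ref{split}) and (\ref{xf}) give $V\le1+b\psi_{\lambda_n}\le1+\phi(x)\psi_{\lambda_n}$. Under (\ref{cond}) we get $K(x)=x$ from (\ref{coth}) and (\ref{crit}).

If (\ref{cond}) fails, choose a finite $j\le n$ with $\lambda_j>1+2\phi(x)$. Then
\begin{equation}\label{second}
(1+\phi(x)g_j(z))(1-\phi(x)\omega)=1+\phi(x)\{\lambda_j-1-2\phi(x)\}z^2/2+O(z^3)>1
\end{equation}
for some small $z\in(0,x)$. Take $N\in\{0,j\}$, with $p_0$ chosen so that $f=x$. Then $V=1+\phi(x)g_j$, so $K(x)<x$.

For the last assertion take $x$ violating (\ref{cond}) with $n=\infty$, and $j,z$ as above. Choose $0<\beta<\phi(x)$ with $(1+\beta g_j(z))(1-\phi(x)\omega)>1$. Let $t=1$, and let the intensity be $1/\ell$ or $\ell$ with probabilities proportional to $(c-\beta)e^{v/\ell}$ and $\beta e^{v\ell}$. The law $\pi_k=p_ku^k/P(0)$ is a mixture of Poisson laws with means $u/\ell$ and $u\ell$ and weights $1-\beta/c$ and $\beta/c$. Hence $b=c(1-\pi_0)\to\beta$ as $\ell\to\infty$. Firing $z/j$ at each of the next $j$ enemies gives
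$$V(z)\ge1+cg_j(z)\sum_{k\ge j}\pi_k\longrightarrow1+\beta g_j(z).$$
So for large $\ell$ we have $x<f$ and $K(x)<x$.\qed

\bigskip

We turn to \emph{renewal arrivals}. The gaps $X_1,X_2,\ldots\ge0$ between successive enemies, starting from the present one, are independent with a known distribution function $F$. Here $\mathcal F_i=\sigma(X_1,\ldots,X_i)$ and $N=N(t)$, where $N(s)=\max\{n:X_1+\cdots+X_n\le s\}$. Our standing assumption is that $0<F(t)<1$. Write $\oF=1-F$, and let $P(z,s)$ be the optimal survival probability when time $s$ remains just after an encounter. Conditioning on the first gap gives the dynamic programming equation
\begin{equation}\label{DP}
P(z,s)=\oF(s)+\int_{[0,s]}H(z,s-r)\,dF(r),\qquad H(z,s)=\max_{0\le y\le z}a(y)P(z-y,s).
\end{equation}

\begin{theorem}\label{thm:ren}
The constant $u_*$ satisfies $1/10<u_*\le1/8$. If $u_*\le u<1$, then $f$ is exact for renewal arrivals for all $F$ and $t$ with $0<F(t)<1$. If $0\le u<u_*$, there are such $F$ and $t$, with $F$ absolutely continuous, for which $f$ is not exact.
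\end{theorem}

\noindent\textit{Proof.} We first put (\ref{U}) into the form in which it will be used, then prove exactness, and finally construct the counterexamples.

\medskip\noindent\emph{Step 1: The constant $u_*$.} Let $0<u\le1/2$, and consider the inequality
\begin{equation}\label{C}
W(\beta,z):=v(1-e^{-z})+(\beta-v)\psi_c(z)\le\frac{\beta\omega}{1-\beta\omega},\qquad z>0,\quad0<\beta\omega<1.
\end{equation}
Call a pair $(\beta,z)$ in this range a \emph{violation} if (\ref{C}) fails there, and an \emph{admissible} violation if also $\beta\le\phi(z)$. Every violation has $\beta>v$, since otherwise $W(\beta,z)\le\beta(1-e^{-z})$. Along with the bounds on $u_*$, we will show that
\begin{equation}\label{dich}
\mbox{there is no violation if }u_*\le u\le1/2,\mbox{ and there is an admissible one if }0<u<u_*.
\end{equation}

Fix $z$ and put $R=\psi_c(z)/\omega\ge1$ and $\xi=\beta\omega$. Then $W=\xi R-v\omega(R-e^{-z})$. The supremum of $\xi R-\xi/(1-\xi)$ over $0<\xi<1$ is $(\sqrt R-1)^2$, and when $R>1$ it is attained at
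\begin{equation}\label{opt}
1/(1-\beta\omega)=\sqrt R.
\end{equation}
So there is no violation at $z$ exactly when
\begin{equation}\label{Q}
(\sqrt R-1)^2\le v\omega(R-e^{-z}).
\end{equation}
If $v\omega\ge1$, both (\ref{Q}) and (\ref{U}) hold. If $v\omega<1$, the convex quadratic $(r-1)^2-v\omega(r^2-e^{-z})$ is negative at $r=1$ and has larger root
$$\frac{1+\omega e^{-z/2}\sqrt{v(1+v)}}{1-v\omega}.$$
Since $\omega e^{-z/2}=2\sinh(z/2)$, it follows that (\ref{Q}) is equivalent to (\ref{U}) for each $z$.

Violations persist when $u$ is lowered. Let $(\beta,z)$ be a violation for $u$, let $0<u'<u$, and let primes denote the corresponding quantities for $u'$. Put $\theta=v/v'<1$, $\beta'=\beta/\theta$ and $z'=\theta z$. Since $\theta c'=v/u'>c$,
\begin{gather*}
v'(1-e^{-z'})\ge v(1-e^{-z}),\qquad \beta'(e^{z'}-1)\le\beta(e^z-1),\\
(\beta'-v')\psi_{c'}(z')=(\beta-v)\psi_{\theta c'}(z)\ge(\beta-v)\psi_c(z).
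\end{gather*}
Thus $(\beta',z')$ is a violation for $u'$. Admissibility also persists, because $\beta(e^z-v)\le v$ implies $\beta'(e^{z'}-v')\le v'$.

At $u=1/8$ we have $R=\frac17\sum_{j=0}^6e^{jz}=1+\sum_{k\ge1}r_kz^k$. The coefficients $r_1,\ldots,r_5$ are $3$, $13/2$, $21/2$, $2275/168$, $12201/840$, and $r_{k+1}\le6r_k/(k+1)$. So $r_k\le4k$ for all $k$, and $R\le\{(1+z)/(1-z)\}^2$ for $z<1$. Hence $\tau=(\sqrt R-1)/(\sqrt R+1)$ satisfies $\tau\le z$ for all $z>0$. After multiplication by $(1-\tau)^2/4$, (\ref{Q}) reads
$$\tau^2\le v\left\{\tau\sinh z+(1+\tau^2)(\cosh z-1)/2\right\}.$$
This holds, because the right side is at least $v(\tau z+z^2/4)\ge35\tau^2/32$. On the other hand, at $u=1/10$ and $\omega=2/5$ the two sides of (\ref{U}) are
$$0.64\sqrt{(1.4^9-1)/3.6}>1.49\qquad\mbox{and}\qquad1+0.4\sqrt{1.71/1.4}<1.45.$$
By persistence and continuity in $u$, the values of $u\le1/2$ with no violation form the interval $[u_*,1/2]$, and $1/10<u_*\le1/8$.

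It remains to find an admissible violation for $u<u_*$. By persistence we may assume that $1/10\le u<u_*$, so that $1\le c\le9$ and $v\ge7/8$. Take $z$ at which (\ref{U}) fails; then $\omega<8/7$. We claim that $\omega<3/4$. The left side of (\ref{U}) is at most
$$(1-7\omega/8)\sqrt{R_9},\qquad R_9=\frac19\sum_{j=0}^8(1+\omega)^j.$$
On $[3/4,8/7)$ this decreases in $\omega$, its logarithmic derivative being at most $4/(1+\omega)-7/(8-7\omega)\le16/7-28/11<0$. At $\omega=3/4$ we have $\sqrt{R_9}<4.8$. So on this interval the left side of (\ref{U}) is less than $1.65$, while the right side is at least $1+\frac34\sqrt{15/16}>1.7$. This proves the claim.

Now $\log R$ is convex in $c$, by the integral defining $\psi_c$. For $c\ge1$ it is also convex in $z$, since
$$4\frac{\partial^2}{\partial z^2}\log R=\frac1{\sinh^2(z/2)}-\frac{c^2}{\sinh^2(cz/2)}\ge0.$$
Hence $\sqrt R-1-c(1-e^{-z})$ is convex in each variable on the rectangle $1\le c\le9$, $0\le z\le\log(7/4)$. It is nonpositive at the four corners, as $4.8<34/7$, and therefore throughout. At our $z$ this gives
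$$\sqrt R\le1+c(1-e^{-z})=a(z)/u=1/(1-\phi(z)\omega).$$
So the violation given by (\ref{opt}) is admissible, and (\ref{dich}) is proved.

\medskip\noindent\emph{Step 2: Exactness for $u\ge u_*$.} By Theorem~\ref{thm:all} we may assume that $u_*\le u\le1/2$. Put $q=F(t)$ and $\delta=1-q=p_0$. We compare the problem faced at the next encounter with the one faced now.

Let $0\le r\le t$ and $J=1+N(t-r)$. Any strategy for the problem defining $H(z,t-r)$ can be used with horizon $t$, by firing nothing once time $t-r$ has elapsed. This multiplies the product of its $J$ survival probabilities by $u^{N(t)-N(t-r)}$. Therefore, by (\ref{split}),
\begin{equation}\label{comp}
H(z,t-r)\le H(z,t)+\E\left[a(z/J)^J\left(1-u^{N(t)-N(t-r)}\right)\right],
\end{equation}
with equality at $z=0$. For $n\ge1$ define
$$\sigma_n=\frac{cu^n}{P(0)}\int_{[0,t]}\E\left[1-u^{N(t)-N(t-r)};\,N(t-r)=n-1\right]dF(r)\ge0.$$
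Insert (\ref{comp}) into (\ref{DP}), divide by $P(0)$, and use (\ref{g}). At $z=0$ this gives $1=\delta/P(0)+qu+\sum\sigma_n/c$. Rearranging this identity, and subtracting it from the inequality for general $z$, we obtain
\begin{equation}\label{dec}
\sum_n\sigma_n=b-vq,\qquad V(z)-1\le q\left(\frac{H(z,t)}{P(0)}-u\right)+\sum_n\sigma_ng_n(z).
\end{equation}
We have $\sigma_n\le cu^np_n/P(0)$, and also $P(0)\ge\delta$, $\Pr(N\ge m)\le q^m$ and $vq\le b$. Hence
\begin{equation}\label{tail}
\sum_{n\ge m}\sigma_n\le c(uq)^m/\delta\le b(uq)^{m-1}/\delta.
\end{equation}

Next we bound the sum $\sum\sigma_ng_n$ one Taylor coefficient at a time. By (\ref{split}),
$$g_n(z)\le\sum_{k\ge1}c^{k-1}w_{n,k}\frac{z^k}{k!},\qquad w_{n,k}=\frac{n(n-1)\cdots(n-k+1)}{n^k}\in[0,1].$$
We claim that for every $k\ge1$,
\begin{equation}\label{coef}
c^{k-1}\sum_n\sigma_nw_{n,k}\le(b-vq)(qc)^{k-1}+b(1-q^{k-1}).
\end{equation}
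For $k=1$ this is an equality. For $k\ge2$ let $m$ be the least $n$ with $w_{n,k}>q^{k-1}$. Then $m\ge k$. The arithmetic--geometric mean inequality gives $w_{m,k}\le(1-k/(2m))^{k-1}$, so $\delta>k/(2m)$. It follows that
\begin{equation}\label{small}
v^{k-1}u^{m-k}q^{m-1}\le\delta.
\end{equation}
Indeed, if $m=k$ the left side is at most $q<1/2<\delta$. If $m=k+j$ with $j\ge1$, it is at most $(uv)u^{j-1}\le2^{-j-1}\le k/(2m)$. By (\ref{tail}) and (\ref{small}), $c^{k-1}\sum_{n\ge m}\sigma_n\le b$. Since $w_{n,k}\le q^{k-1}+(1-q^{k-1})\mathbf 1\{n\ge m\}$, this proves (\ref{coef}).

Let $0<z\le f$, and put $\xi=b\omega$ and $\xi'=(b/q)(e^{qz}-1)$. Then $\xi'\le\xi\le\phi(z)\omega<1$. Multiplying (\ref{coef}) by $z^k/k!$ and summing gives
$$\sum_n\sigma_ng_n(z)\le(b/q-v)\psi_c(qz)+\xi-\xi'.$$
Since $q(1-e^{-z})\le1-e^{-qz}$, and $(b/q,qz)$ is not a violation,
\begin{equation}\label{key}
vq(1-e^{-z})+\sum_n\sigma_ng_n(z)\le W(b/q,qz)+\xi-\xi'\le\frac{\xi'}{1-\xi'}+\xi-\xi'\le\frac{\xi}{1-\xi}.
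\end{equation}

To finish, let $M=\max_{0\le z\le f}V(z)(1-b\omega)\ge1$. For $0<z\le f$ and $0\le z'\le z$, (\ref{xf}) gives
$$a(z-z')V(z')\le a(z)(1-b\omega(z'))V(z')\le Ma(z).$$
Thus $H(z,t)/P(0)-u\le Ma(z)-u\le M-1+v(1-e^{-z})$. By (\ref{dec}) and (\ref{key}),
$$V(z)\le q(M-1)+\frac1{1-b\omega},\qquad 0\le z\le f.$$
Therefore $M\le1+q(M-1)$, and since $q<1$ we have $M=1$. By (\ref{xf}) and (\ref{crit}), $K(x)=x$ for all $x\le f$. Together with Theorem~\ref{thm:upper}, this is exactness.

\medskip\noindent\emph{Step 3: Counterexamples for $u<u_*$.} First let $u>0$. By (\ref{dich}) there is an admissible violation, which we can write as $(\phi(x),z)$ with $z\le x$. Here $v<\phi(x)<c$, and $(1+W(\phi(x),z))(1-\phi(x)\omega)>1$. Fix $\beta\in(v,\phi(x))$ close enough to $\phi(x)$, and $n$ large enough, that
\begin{equation}\label{gain}
\left\{1+v(1-e^{-z})+(\beta-v)g_n(z)\right\}(1-\phi(x)\omega)>1.
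\end{equation}
Since $v+cv=c$, there is $C>0$ with $\beta=v+cv/(1+C)$. Let $t=n+1/2$, and let the gaps take the values $0$, $1$, $n+1$ with probabilities
$$1-\varepsilon-\delta,\qquad\varepsilon,\qquad\delta=C\varepsilon(u\varepsilon/v)^n.$$
The flight ends during the first gap of length $n+1$ or the $(n+1)$st gap of length 1, whichever comes first. Put $\kappa=1-u(1-\varepsilon-\delta)$ and $\rho=u\varepsilon/\kappa$. Summing over the lengths of the runs of zero gaps,
$$P(0)=\E u^N=\frac1\kappa\left(\delta\sum_{j=0}^n\rho^j+\varepsilon\rho^n\right).$$
As $\varepsilon\to0$ we have $\kappa\to v$, and so
$$\frac{\varepsilon\rho^n}{P(0)}\to\frac v{1+C},\qquad\frac\delta{P(0)}\to\frac{vC}{1+C},\qquad b=c\left(1-\frac\delta{P(0)}\right)\to\beta.$$

Consider the following strategy with stock $z$. If $X_1=0$, fire everything at the next enemy. If $X_1=1$, fire $z/n$ at each of the next $n$ enemies. Compared with never firing, the first case gains $(1-\varepsilon-\delta)v(1-e^{-z})P(0)$. The second gains at least
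$$cg_n(z)\,\E[u^N;\,X_1=1,\,N\ge n]\ge cg_n(z)\cdot u\varepsilon\cdot\rho^{n-1}\varepsilon/\kappa=cg_n(z)\varepsilon\rho^n.$$
Hence
$$\liminf_{\varepsilon\to0}V(z)\ge1+v(1-e^{-z})+(\beta-v)g_n(z).$$
By (\ref{gain}), (\ref{xf}) and (\ref{crit}), we have $x<f$ and $K(x)<x$ for small $\varepsilon$.

If $u=0$, take $t=5/2$ and gaps $1$ and $3$ with probabilities $1-\delta$ and $\delta$. Then $p_0=\delta$ and $p_1=\delta(1-\delta)$, so $f>\log2$. At $x=\log2$, spending it all gives survival probability $\delta/2$. Three equal parts give at least $a(x/3)^3$, which is larger when $\delta$ is small.

Finally, in either example add $\eta U_i$ to the $i$th gap, where the $U_i$ are independent and uniform on $(0,1)$, and apply the same strategy to the integer parts of the gaps. Since $t$ is not an integer, almost surely $N$ is unchanged for all small enough $\eta$. By bounded convergence the strict inequalities above persist for small $\eta>0$, and $F$ is then absolutely continuous.\qed

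\bigskip

For more regular arrivals no restriction on $u$ is needed.

\begin{theorem}\label{thm:ifr}
For all $0\le u<1$, the boundary $f$ is exact in each of the following cases:
\begin{enumerate}
\item[(i)] the sequence $(p_n)$ is log-concave with no internal zeros;
\item[(ii)] $p_1\ge p_2\ge p_3\ge\cdots$;
\item[(iii)] the arrivals are renewal with increasing failure rate, that is, $\oF$ is log-concave.
\end{enumerate}
In case (iii), moreover, $K(x)=(x+f)/2$ for $f<x\le2f$.
\end{theorem}

\noindent\textit{Proof.} If $vB_{k+1}\le(1+2b)B_k$ for all $k\ge1$, then (\ref{series}) gives $V\le1+b\psi_{1+2b}$. Exactness then follows from (\ref{coth}), (\ref{xf}), (\ref{crit}) and Theorem~\ref{thm:upper}. This covers case (ii), where $B_{k+1}\le B_k$. In the other two cases we show that
\begin{equation}\label{pB}
p_0B_{k+1}\le p_kB_1,\qquad k\ge1.
\end{equation}
This suffices, since adding $uB_1B_{k+1}$ to both sides gives $B_0B_{k+1}\le B_1B_k$, that is, $vB_{k+1}\le bB_k$.

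In case (i), (\ref{pB}) follows from $p_0p_{k+j}\le p_kp_j$. In case (iii), let $B(s)$ be the value of $B$ for horizon $s\le t$. Then
$$\frac{B(s)}{\oF(s)}=\sum_{n\ge1}u^{n-1}\int_{[0,s]}\frac{\oF(s-r)}{\oF(s)}\,dF^{*n}(r)$$
is nondecreasing in $s$, by log-concavity. So (\ref{pB}) follows on comparing
$$B_{k+1}=\int_{[0,t]}B(t-r)\,dF^{*k}(r)\qquad\mbox{with}\qquad p_k=\int_{[0,t]}\oF(t-r)\,dF^{*k}(r).$$

We now prove the last assertion, with $f$ and $b$ always referring to horizon $t$. By the monotonicity just noted, the boundary for each horizon $s\le t$ is at least $f$. Hence $H(z,s)=a(z)P(0,s)$ for $z\le f$, this being trivial if $F(s)=0$. By (\ref{DP}),
\begin{equation}\label{P1}
P(z,s)=\oF(s)+B(s)a(z),\qquad z\le f,\quad s\le t.
\end{equation}
The logarithmic derivative of (\ref{P1}) in $z$ is at most $vB(s)/P(0,s)\le b$, so $e^{-bz}P(z,s)$ is nonincreasing on $[0,f]$. To extend this to all $z$, let
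$$D=\sup\{e^{-bh}P(z+h,s)-P(z,s):\ z,h\ge0,\ s\le t\}\in[0,1].$$
By what was just shown, the supremum may be restricted to $z\ge f$. For such $z$, let $y$ attain $H(z+h,s)$, and put $y'=\min\{y,z\}$ and $h'=h-(y-y')\ge0$. Since $\phi\le b$ on $[f,\infty)$, we have $a(y)\le a(y')e^{b(y-y')}$. Therefore
$$e^{-bh}H(z+h,s)\le a(y')e^{-bh'}P(z-y'+h',s)\le H(z,s)+D.$$
Now (\ref{DP}) gives $D\le F(t)D$, so $D=0$.

Let $f<x\le2f$. Since $a(y)e^{-by}$ is strictly increasing on $[0,f]$ and $D=0$, the function $a(x-z)P(z)$ is strictly decreasing on $[x-f,x]$. Its maximizers therefore lie in $[0,x-f]\subset[0,f]$. There $P=L$ by (\ref{P1}), and (\ref{uni}) shows that the only maximizer is $z=(x-f)/2$.\qed

\bigskip

For example, suppose that the arrivals are Poisson with an unknown intensity whose current posterior law is gamma with shape $\alpha$ and rate $\mu$. Then $p_{n+1}/p_n=t(n+\alpha)/\{(\mu+t)(n+1)\}$, so case (i) applies if $\alpha\ge1$ and case (ii) applies if $\alpha\le1$. The Bayesian Bomber should thus spend it all exactly when
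$$x\le\log\left(1+\frac{u}{\{(\mu+t)/(\mu+vt)\}^\alpha-1}\right),$$
with the limiting value used at $u=0$.

We close by describing what happens when exactness fails.

\begin{corollary}\label{cor:jump}
If $f$ is not exact, there is $x_0\in(0,f)$ such that $K(x)=x$ if and only if $x\le x_0$, and $\limsup_{x\downarrow x_0}K(x)<K(x_0)$. In particular, $K$ fails to be nondecreasing for some renewal process with a gap density whenever $0\le u<u_*$, and for some Poisson process with unknown intensity whenever $0<u<1/2$.
\end{corollary}

\noindent\textit{Proof.} By (\ref{crit}), the set where $K(x)=x$ is a closed interval $[0,x_0]$. By Theorem~\ref{thm:upper} and the failure of exactness, $x_0<f$. Fix $x_1\in(x_0,f)$, so that $\phi(x_1)>b$. Since $V(z)\le1+bz+O(z^2)$ by (\ref{series}), there is $z_0\in(0,x_1)$ such that $V(z)(1-\phi(x_1)\omega)<1$ for $0<z\le z_0$. Thus for each $x\le x_1$, either $K(x)=x$ or $K(x)<x-z_0$. It follows that $x_0\ge z_0$ and $\limsup_{x\downarrow x_0}K(x)\le x_0-z_0$. The last assertion follows from Theorems~\ref{thm:ren} and~\ref{thm:all}.\qed

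\end{document}
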